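# The Packet-Splitting Cost of Multi-stage Successive Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Kennedy and Sadeghi attain omniscience in stages by applying their CompSetSO algorithm recursively, with packets split into chunks to realize fractional rates. We determine how many chunks this takes for a finite linear source with $n$ users, when the linear codes are generic and every stage runs at exactly its minimum sum-rate. One-off omniscience never needs more than $n-1$ chunks. For every $n\ge3$, we construct a system in which any recursion that continues while a proper complimentary subset exists needs $g(n-1)=e^{(1+o(1))\sqrt{n\ln n}}$ chunks, where $g$ is Landau's function. The bound is exact: with one added step, CompSetSO never needs more. Without that step it can need $2^{(n-5)/3}$ chunks, for infinitely many $n$ and a suitable ordering of the users. Always choosing a smallest complimentary subset needs fewer than $2\cdot4^{n/5}$ chunks, which is tight up to a constant factor for infinitely many $n$.

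## I. Introduction

In communication for omniscience (CO) [1], each of $n$ users holds part of a source, and the users broadcast until everyone has all of it. Coded cooperative data exchange [2], [3] is the case where the source is a set of packets. The minimum sum-rate is usually fractional, so reaching it requires splitting each packet into chunks. For one-off CO this is cheap: Ding et al. [4] proved that at most $n-1$ chunks are needed.

Successive omniscience (SO) [5] lets a subset of users exchange their data first. The subset is *complimentary* if this leaves the total rate minimal. Ding, Kennedy and Sadeghi [6] gave the CompSetSO algorithm, which finds such a subset without solving the global problem. They also described a recursion: the subset communicates at its minimum sum-rate by random linear network coding (RLNC), the others overhear, the subset becomes a super user, and the search restarts. Later work computes a nested multi-stage schedule with the same order of complexity as one call of CompSetSO [7].

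Less is known about the number of chunks. The closest results we know are due to Heidarzadeh and Sprintson [8], for two nested groups of sizes $n_1$ and $n$ with randomly distributed packets. They obtain $n_1-1$ chunks for successive local omniscience, and $\operatorname{lcm}(n_1-1,n-n_1)$ when the first group must learn every packet.

In this paper we find the worst case of the recursion in [6], over all finite linear sources and any number of stages. We first show that no way of selecting the subsets can guarantee fewer than $g(n-1)$ chunks, if the recursion continues while a proper complimentary subset exists. Here $g(m)$ is the largest order of a permutation of $m$ objects [9]. In the example, each packet is held by two users and each user holds at most three packets. We then add one step to CompSetSO and prove that it meets this bound for every source. Finally, we show that the unmodified algorithm can need exponentially many chunks, as can the rule of taking a smallest complimentary subset.

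All results assume generic linear codes and, as in the asymptotic model of [6], exactly minimum rates in every stage. In this respect they resemble sub-packetization bounds for exactly optimal repair in storage codes, where products of primes also appear [10]. The lower bounds do not apply if a stage may round its rate up.

## II. System Model

Let $V$ be a set of $n\ge3$ users. Each holds linear combinations of independent uniform packets over a finite field. We measure entropy in packets, so the joint entropy $H(C)$ of any $C\subseteq V$ is an integer.

At any time, $V$ is partitioned into a set $Q$ of *nodes*. A node is either an ordinary user or a *super user* formed in an earlier stage. For $C\subseteq Q$, let $H(C)$ be the entropy of the users in $C$, and let $h(C)$ be their entropy given all transmissions so far. Initially $Q=V$ and $h=H$. (In [6] the transmissions are appended to every observation instead. This adds one constant to the entropy of every nonempty set and changes no rate.)

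### A. Minimum Sum-rate

For a partition $\mathcal P$ of $X\subseteq Q$, let
$$D(\mathcal P)=\sum_{C\in\mathcal P}h(C)-h(X).$$
Write $\tau(X)$ for the value of $D$ on the partition into single nodes. For $|X|\ge2$, the minimum sum-rate for omniscience in $X$ is [1], [4]
$$R(X)=h(X)-I(X),\qquad I(X)=\min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1}.\tag{1}$$
An optimal rate vector $r$ has $r(X)=R(X)$ and $r(X\setminus B)\ge h(X)-h(B)$ for all nonempty $B\subseteq X$.

The set $X$ is complimentary if and only if $I(X)\ge I(Q)$ [5, Theorem 4.2]. We write $\lambda$ for the initial value $I(V)$.

### B. Multi-stage Successive Omniscience

In a *stage* on $X$, the nodes of $X$ broadcast random linear combinations of their chunks at an optimal rate vector. They then merge into one node $x$. We take the coefficients to be generic, meaning that all relevant ranks are as large as possible. RLNC achieves this with probability tending to one as the coding field grows. A prime marks a quantity after the stage.

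**Lemma II.1.** *For all $C\subseteq Q'$, with $x$ read as $X$ on the right,*
$$h'(C)=\min\{h(C),\ h(C\cup X)-R(X)\}.\tag{2}$$
*In particular, $h'(x)=I(X)$.*

This is the principal truncation of matroid theory, and it follows from Rado's theorem [11], [12].

A *schedule* is a sequence of stages $X_1,\dots,X_\ell$, each complimentary when it is taken, that ends with the whole node set. Thus $\sum_t(|X_t|-1)=n-1$. It is *exhaustive* if no proper complimentary subset exists when the last stage is taken. Some such condition is needed for a lower bound, since one-off CO is itself a schedule.

Let $c(T)$ be the total rate sent so far by the users in $T\subseteq Q$, and put
$$\varphi(T)=H(T)-c(T).$$
We say that $C$ *knows* a node $u$ if $h(C\cup\{u\})=h(C)$.

**Lemma II.2.** *The following hold along any schedule.*

*(a) $h(C)=\min_{C\subseteq T\subseteq Q}\varphi(T)$. For some minimizer $T$, the set $T\setminus C$ consists of super users known to $C$.*

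*(b) $I(Q)=\lambda$ whenever $|Q|\ge2$.*

*(c) If $I(X)\ge\theta$ and every super user has $h(u)\ge\theta$, then after the stage on $X$ every super user has $h'(u)\ge\theta$.*

*(d) $\tau'(Q')\le\tau(Q)-(|X|-1)I(X)$.*

Both lemmas are proved in Appendix A.

### C. Splitting Factor

The *splitting factor* $N$ of a schedule is the least common denominator of its stage sum-rates. Each stage sends a whole number of chunks, so the number of chunks per packet must be a multiple of $N$.

Conversely, $N$ chunks suffice. By Lemma II.2(a), $Nh$ is always integer-valued. For an integer-valued entropy function, the minimum sum-rate over integral rate vectors is the ceiling of the real minimum [4].

Let $N_t$ be the least common denominator of the first $t$ sum-rates, with $N_0=1$. By (1),
$$N_t=\operatorname{lcm}\big(N_{t-1},\ \text{denominator of }I(X_t)\big).\tag{3}$$
Hence $N_t$ divides $q_tN_{t-1}$ for some $q_t\le|X_t|-1$. Since $q\le3^{q/3}$ for all positive integers $q$, every schedule has $N\le3^{(n-1)/3}$.

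Our examples are *graph sources*, also called pairwise independent networks [13]. The users are the vertices of a multigraph, and each edge is a packet held by its two ends. If $\mathcal P$ partitions $T\subseteq Q$ and $e(\mathcal P)$ counts the edges between different blocks, then
$$\sum_{C\in\mathcal P}\varphi(C)-\varphi(T)=e(\mathcal P).\tag{4}$$

**Example II.3.** Take six users and the seven packets $12,23,31,24,45,56,61$. Then $\lambda=4/3$ and $R(V)=17/3$, so one-off CO needs three chunks. The only proper complimentary subset is $\{1,2,3\}$. Its sum-rate is $7/2$, which leaves $13/6$ for the second stage. SO therefore needs six chunks.

## III. A Lower Bound for Every Selection Rule

Landau's function is
$$g(m)=\max\{\operatorname{lcm}(q_0,\dots,q_k):q_0+\dots+q_k\le m\},$$
where the $q_j$ are positive integers and $g(0)=1$. It satisfies $\ln g(m)\sim\sqrt{m\ln m}$ [9].

**Theorem III.1.** *For every $n\ge3$, there is a graph source with $n$ users, each holding at most three packets, on which every exhaustive schedule has $N=g(n-1)$.*

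The proof is in Appendix B. The graph is a ring of cycles of different lengths. These cycles are the only proper complimentary subsets, and overhearing creates no others. Each cycle therefore gets a stage of its own and contributes its own denominator.

**Example III.2.** For $n=101$, the source has 109 packets, and one-off CO needs 19 chunks per packet. Every exhaustive schedule needs
$$16\cdot9\cdot5\cdot7\cdot11\cdot13\cdot17\cdot19=232{,}792{,}560.$$

## IV. Attaining the Lower Bound

### A. Closed Subsets

By (3), denominators could multiply from one stage to the next. We show that this happens only if a stage leaves out a super user whose data the chosen subset can already reconstruct.

Call $X$ *closed* if it contains every super user that it knows. The *closure* $\operatorname{cl}(X)$ is $X$ together with all super users known to it. By submodularity, $h(\operatorname{cl}(X))=h(X)$, so the closure is closed.

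**Lemma IV.1.** *Let $X$ be closed, with $|X|\ge2$. Then either $I(X)=h(u)$ for a super user $u\in X$, or*
$$I(X)=\frac{\sum_{C\in\mathcal P}H(C)-H(X)}{|\mathcal P|-1}$$
*for a partition $\mathcal P$ of $X$.*

The proof is in Appendix C. In the first case no new denominator appears, and in the second the numerator is an integer. So if $X_t$ is closed, then $N_t$ divides $\operatorname{lcm}(N_{t-1},q_t)$ for some $q_t\le|X_t|-1$. This gives the following.

**Corollary IV.2.** *A schedule of closed subsets has $N\le g(n-1)$.*

The corollary covers all nested schedules, since each of their later stages contains the only super user.

### B. CompSetSO with Closure

We use the version of CompSetSO that needs only a lower bound on the minimum sum-rate. In our notation, its input is $\alpha=h(Q)-\mu$, where
$$\mu=\frac{\tau(Q)}{|Q|-1}\ge\lambda.$$
It scans the nodes in order. At node $i$, it maximizes
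$$\sigma(X)=\tau(X)-\mu(|X|-1)$$
over the sets whose last node is $i$. It returns as soon as some maximizer $\hat X$ is neither $\{i\}$ nor $Q$.

Two properties are established in [6, Theorem III.8, Appendices B and D]. Any output satisfies $I(\hat X)\ge\mu$. If there is no output, then $\mu=I(Q)$ and no proper complimentary subset exists.

> **Algorithm 1: recursive CompSetSO with closure**
>
> While $|Q|\ge2$:
> 1. Run CompSetSO on the current system.
> 2. If there is no output, set $X=Q$.
> 3. If the output is $\hat X$, set $X=\operatorname{cl}(\hat X)$, unless this equals $Q$, in which case set $X=\hat X$.
> 4. Perform the stage on $X$.

**Theorem IV.3.** *For every finite linear source and every ordering of the nodes, Algorithm 1 produces an exhaustive schedule with $N\le g(n-1)$.*

The proof is in Appendix D. Together with Theorem III.1, it gives
$$\max_{\text{sources with }n\text{ users}}\ \ \min_{\text{exhaustive schedules}}N=g(n-1)\qquad(n\ge3).$$

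### C. Complexity

Computing the closure takes at most $n$ evaluations of $h$. Selecting a subset therefore still costs $O(n\cdot\mathrm{SFM}(n))$ as in [6], where $\mathrm{SFM}(n)$ is the cost of one submodular function minimization. The global minimum sum-rate is still not required as an input.

## V. Exponential Packet-Splitting

### A. CompSetSO without Closure

Suppose that each stage is performed on $\hat X$ itself. As in [6, Example IV.1], a super user takes the place of its first member in the ordering.

**Theorem V.1.** *For $n=6K+5$ with $K\ge1$, there is a connected graph source with $O(n^3)$ packets, and an ordering of its users, such that one-off CO needs no splitting, while recursive CompSetSO has $N\ge4^K=2^{(n-5)/3}$.*

The source is built on a graph that we call the *ladder*. Let $W=5K^2$ and $\theta_t=3W+K-t$. The ladder has layers $G_0,\dots,G_K$:

- $G_0$ has two users, who share $\theta_0$ packets.
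- For $t\ge1$, $G_t$ has five users. Every two of them share $W$ packets, and one pair shares $5(K-t)+2$ more.
- Each member of $G_t$ shares $W$ packets with one member of $G_{t-1}$, its *parent*. The five members do not all have the same parent.

Thus $5\theta_t+2$ packets lie inside $G_t$ or between $G_t$ and $G_{t-1}$.

Once the layers below $G_t$ have finished, $G_t$ has overheard enough to know them, so it is not closed. Its value $J_t=I(G_t)$ then depends on that of the previous layer:
$$J_0=\theta_0,\qquad J_t=\frac{5\theta_t+2-J_{t-1}}4.\tag{5}$$
Writing $J_t=\theta_t+\delta_t$ gives $\delta_t=(1-\delta_{t-1})/4$, so the $\delta_t$ are $0,\frac14,\frac3{16},\frac{13}{64},\dots$. In particular, $0\le\delta_t\le\frac14$, and $J_t$ has denominator exactly $4^t$.

Appendix E justifies (5). Appendix F adds a path that makes CompSetSO take the layers one at a time.

### B. Smallest Complimentary Subsets

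One purpose of SO is to keep the local problems small, which suggests always taking a smallest complimentary subset. Such a schedule satisfies the hypotheses of both parts of the next theorem.

**Theorem V.2.**

*(a) On the ladder, which has $n=5K+2$ users and $O(n^3)$ packets, every schedule of inclusion-minimal complimentary subsets has $N\ge4^{(n-7)/5}$.*

*(b) On any finite linear source, every schedule that takes a complimentary pair whenever one exists has $N<2\cdot4^{n/5}$.*

The proof is in Appendix G.

## VI. Conclusion

With generic linear codes and exactly minimum stage rates, the best splitting guarantee for exhaustive multi-stage SO is $g(n-1)$. Recursive CompSetSO can exceed it exponentially, and a closure step removes the excess at no change in the order of complexity.

Two questions remain. The worst case over all schedules has an exponential base between $4^{1/5}$ and $3^{1/3}$, which we have not determined. It is also open how far codes designed to be non-generic, which change what the other users overhear, can reduce the splitting factor.

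## Appendix A: Proofs of Lemmas II.1 and II.2

Write $R=R(X)$.

*Lemma II.1.* We use Rado's theorem in the following form [11], [12]. For subspaces $U_0,\dots,U_k$ and generic vectors $v_j\in U_j$,
$$\dim\big(U_0+\langle v_1,\dots,v_k\rangle\big)=\min_{A\subseteq\{1,\dots,k\}}\Big\{\dim\Big(U_0+\sum_{j\in A}U_j\Big)+k-|A|\Big\}.$$
Apply it modulo the earlier transmissions. The joint conditional entropy of $C$ and the new transmissions is then
$$\min_{B\subseteq X}\{h(C\cup B)+r(X\setminus B)\}.$$
For $B\ne\emptyset$,
$$r(X\setminus B)\ge h(X)-h(B)\ge h(C\cup X)-h(C\cup B).$$
So the minimum equals $\min\{h(C)+R,\ h(C\cup X)\}$. For $C=\emptyset$ this is $R$, and subtracting gives (2). ∎

*Lemma II.2(a).* The formula holds initially. By (2) and induction, $h'(C)$ is the minimum over $C\subseteq T\subseteq Q$ of $\varphi(T)$, reduced by $R$ when $X\subseteq T$. If $T$ contains $X$ or avoids it, this quantity is $\varphi'(T)$.

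Any other $T$ is redundant. Indeed, $h(T\cup X)-h(T)\le h(X)-h(T\cap X)\le R$, so $\varphi(T)\ge h(T)\ge h(C\cup X)-R$.

Removing ordinary users from $T\setminus C$ does not increase $\varphi$. Finally, a minimizer has $h(T)\le\varphi(T)=h(C)$, so $C$ knows every node of $T$.

*(b)* Let $\mathcal P$ partition $Q'$, with $x\in C_0$. Let $C_1,\dots,C_j$ be the other blocks for which the second term in (2) is the minimum. By submodularity,
$$\sum_{i=0}^jh'(C_i)\ge h(C_0\cup\dots\cup C_j)-R+jI(X).$$
Since $h'(Q')=h(Q)-R$, we get
$$D'(\mathcal P)\ge(|\mathcal P|-j-1)\lambda+jI(X)\ge(|\mathcal P|-1)\lambda.$$
Thus $I'(Q')\ge\lambda$. Strict inequality would give omniscience in $Q$ at total rate $R+R'(Q')<R(Q)$, which is impossible.

*(c)* By (2), $h'(u)\ge\min\{h(u),I(X)\}$ and $h'(x)=I(X)$.

*(d)* We have $h'(u)\le h(u)$ for $u\notin X$, and $h'(x)-h'(Q')=h(X)-h(Q)$. Hence $\tau'(Q')\le\tau(Q)-\tau(X)$. By (1), $\tau(X)\ge(|X|-1)I(X)$. ∎

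## Appendix B: Proof of Theorem III.1

*Construction.* Write $g(n-1)$ as a product of powers of distinct primes, and let $q_0\ge2$ be the largest of these powers. Their sum is at most $n-1$, because the prime-power factors of an integer sum to at most that integer.

The amount by which the sum falls short of $n-1$ is less than $q_0$. Otherwise we could double the even factor, or add a factor 2 if there is none, and obtain a larger least common multiple. If the shortfall is positive, take it as one more part. We obtain
$$q_0+\dots+q_k=n-1,\qquad\operatorname{lcm}(q_0,\dots,q_k)=g(n-1),$$
with $q_j<q_0$ for $j\ge1$, and $k<q_0$.

Take $q_0+1$ disjoint *beads*. For $1\le j\le k$, bead $B_j$ is a cycle on $q_j+1$ vertices, or a double edge if $q_j=1$. The other beads are single vertices. Join the beads in a ring by $q_0+1$ edges, called *links*, so that the two links at a cycle use different vertices. The graph has $n$ vertices, $n+k$ edges and maximum degree at most three.

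*The value of $\lambda$.* The partition into beads gives $\lambda\le1+1/q_0$. Conversely, suppose that a partition $\mathcal P$ cuts $d_0$ links and $d_j$ edges of $B_j$. Delete these edges, links first. The first deletion from the ring or from a bead creates no new component, and each other deletion creates at most one. Since $d_j\le q_j+1\le q_0+1$,
$$|\mathcal P|-1\le\sum_j\max\{d_j-1,0\}\le\frac{q_0}{q_0+1}\sum_jd_j.$$
So $\lambda=1+1/q_0$.

*The complimentary subsets.* Assume inductively that all stages so far were on beads, and that each resulting super user $u=B_j$ has $\varphi(u)=1+1/q_j>\lambda$. A set meeting $m$ beads spans at most $m-1$ links unless it spans all of them. In either case, it spans at most $(m-1)\lambda$ links.

First let $X$ lie in one bead, and let $U$ be a set of other super users. By (4),
$$\varphi(X\cup U)-\varphi(X)\ge\sum_{u\in U}\varphi(u)-|U|\lambda\ge0.$$
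By Lemma II.2(a), $h=\varphi$ inside each bead. An unmerged cycle therefore has $I(B_j)=1+1/q_j>\lambda$, and a stage on it preserves the induction hypothesis. A proper subset of a cycle with at least two vertices induces a forest, so it has $I\le1<\lambda$.

Now let $X$ be complimentary and meet $m\ge2$ beads. Let $\mathcal P$ be its partition by beads. Choose a set $U$ of super users outside $X$ with $h(X)=\varphi(X\cup U)$. Using $h\le\varphi$ and (4),
$$(m-1)\lambda\le D(\mathcal P)\le(m+|U|-1)\lambda-\sum_{u\in U}\varphi(u).$$
This forces $U=\emptyset$. Then $e(\mathcal P)\ge(m-1)\lambda>m-1$, so $X$ spans every link.

Suppose that $X$ contains only part of some cycle, say $y$ vertices. Then $y\ge2$, since both link ends are present. Splitting this block into single vertices adds $y-1$ blocks and at most $y-1<(y-1)\lambda$ crossing edges. This gives $I(X)<\lambda$, a contradiction. Hence $X=Q$.

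Every exhaustive schedule therefore takes $B_1,\dots,B_k$ in some order and then $Q$. Its values of $I$ are $1+1/q_j$ for $0\le j\le k$. By (3), $N=g(n-1)$. ∎

## Appendix C: Proof of Lemma IV.1

Since $X$ is closed, Lemma II.2(a) gives $h(X)=\varphi(X)$. Let $\mathcal P$ attain the minimum in (1). If $h(C)=\varphi(C)$ for every block, the rates $c$ cancel in $D(\mathcal P)$, and the second alternative holds.

Otherwise some block $C$ knows a super user $u\notin C$. Then $X$ knows $u$, so $u$ lies in another block $\tilde C$. We claim that
$$h(u)\le h(C)+h(\tilde C)-h(C\cup\tilde C)\le I(X)\le h(u).$$
The first inequality is submodularity applied to $C\cup\{u\}$ and $\tilde C$. For the second, merging $C$ and $\tilde C$ lowers $D$ from $(|\mathcal P|-1)I(X)$ to at least $(|\mathcal P|-2)I(X)$. This also holds when $|\mathcal P|=2$. The third follows from the partition $\{\{u\},X\setminus\{u\}\}$. Thus $I(X)=h(u)$. ∎

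## Appendix D: Proof of Theorem IV.3

We show by induction that every super user has $h(u)\ge\mu$, and that $\mu$ never increases.

Suppose that $I(Y)\ge\mu$ and that $Y$ knows a super user $u\notin Y$. Delete $u$ from any partition $\mathcal P$ of $Y\cup\{u\}$. If $\{u\}$ was a block, one block disappears and $D$ falls by $h(u)\ge\mu$. Otherwise the number of blocks is unchanged and $D$ does not rise. In both cases $D(\mathcal P)\ge(|\mathcal P|-1)\mu$, so $I(Y\cup\{u\})\ge\mu$.

It follows that $I(\operatorname{cl}(\hat X))\ge\mu$. Each selected set therefore has $I(X)\ge\mu\ge\lambda$ and is complimentary. Lemma II.2(d) gives $\mu'\le\mu$, and Lemma II.2(c) completes the induction. The set $Q$ is selected only when CompSetSO has no output, so the schedule is exhaustive.

Let $t^*$ be the first stage at which $\mu=\lambda$. It exists because the last stage has this property. Before $t^*$, we have $I(\operatorname{cl}(\hat X))\ge\mu>I(Q)$. The closure is then a proper subset, so all of these stages are closed.

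From $t^*$ on, $\mu=\lambda$. For a stage on $X\ne Q$, Lemma II.2(d) reads
$$(|Q'|-1)\lambda\le(|Q|-1)\lambda-(|X|-1)I(X),$$
which gives $I(X)\le\lambda$. Hence every stage from $t^*$ on has $I(X)=\lambda$.

By (3), $N$ equals the splitting factor of the schedule that takes $X_1,\dots,X_{t^*-1}$ and then all remaining nodes at once. That schedule is closed, so Corollary IV.2 applies. ∎

## Appendix E: Stages on the Ladder

Let $L_t=G_0\cup\dots\cup G_t$. Call the initial configuration *state $-1$*. For $t\ge0$, the ladder is in *state $t$* if:

- $L_t$ is divided into at most $t+1$ super users, called *copies*, and all other users are ordinary;
- $h(C)=J_t+H(C\mid L_t)$ when $C$ contains a copy;
- $h(C)=\min\{H(C),\ J_t+H(C\mid L_t)\}$ when it does not.

The $J_t$ decrease and lie in $[3W,3W+K]$.

Let $0\le t<K$. For a set $Y$ of ordinary users, let $e(Y)$ count the packets shared inside $Y$. Let $b(Y)=W|Y\cap G_{t+1}|$ count those shared with $L_t$. A single ordinary user $i$ has $b\le W<J_t$, so $h(i)=H(i)$. Hence, for a nonempty set $S$ of copies,
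$$\begin{aligned}\tau(Y)&=e(Y)+\max\{b(Y)-J_t,0\},\\ \tau(Y\cup S)&=e(Y)+b(Y)+(|S|-1)J_t.\end{aligned}\tag{6}$$
In state $-1$, we have $\tau(Y)=e(Y)$ and put $b=0$. Extra packets held by only one user of the ladder affect neither (6) nor the next lemma.

**Lemma E.1.** *In state $t$, with $-1\le t<K$:*

*(a) If $|X|\ge2$ and $\tau(X)\ge3W(|X|-1)$, then the set of ordinary users in $X$ is empty or equals $G_{t+1}\cup\dots\cup G_s$ for some $s>t$.*

*(b) $I(G_{t+1})=\tau(G_{t+1})/(|G_{t+1}|-1)=J_{t+1}$. A stage on $G_{t+1}$ leads to state $t+1$, with one more copy.*

*(c) A stage on a set of copies leaves the ladder in state $t$.*

*Proof.* (a) Write $X=Y\cup S$, where $Y$ is its set of ordinary users and $S$ its set of copies. Let $y_s=|Y\cap G_s|$. For $s\ge1$, put
$$\Delta_s=3y_s-\binom{y_s}2-p_s,$$
where $p_s\le y_s$ is specified below. Then $\Delta_s\ge y_s(5-y_s)/2\ge0$, and $\Delta_s=0$ only if $y_s=0$ or $y_s=p_s=5$. Put $\Delta_0=3$ if $y_0>0$, and $\Delta_0=0$ otherwise.

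Round every edge multiplicity down to a multiple of $W$, and replace $J_t$ by $3W$ in (6). This removes at most $K+\sum_{s=1}^K(5(K-s)+2)\le3K^2$ packets. It lowers the term $(|S|-1)J_t$ by at most $K^2$. So $\tau(X)$ falls by less than $W$. The rounded value of $\tau(X)-3W(|X|-1)$ is a multiple of $W$, and is therefore still nonnegative.

*Case 1: $S\ne\emptyset$ or $b(Y)>3W$.* Let $p_s$ count the members of $Y\cap G_s$ whose parent is in $Y\cup L_t$. The rounded value is $-W\sum_s\Delta_s$, so every $\Delta_s$ is zero. Each layer met by $Y$ is then full and has its parents in $Y\cup L_t$. This is the claim.

*Case 2: $S=\emptyset$ and $b(Y)\le3W$.* Let $p_s$ count the members whose parent is in $Y$. The rounded value is $W(3-\sum_s\Delta_s)$.

The lowest layer met by $Y$ has $\Delta_s=3$ if $s=0$, and $\Delta_s=y_s(7-y_s)/2\ge3$ otherwise. So $Y$ meets it in one user or in all of $G_0$. Every higher layer met by $Y$ is full and has its parents in $Y$.

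One user in the lowest layer is impossible: since $|Y|\ge2$, the five members of the next layer would have the same parent. Hence $t=-1$ and $Y=G_0\cup\dots\cup G_s$.

(b) The case $t=-1$ is immediate from (2). For $t\ge0$, (5) and (6) give $\tau(G_{t+1})=4J_{t+1}$. By (a), each nonempty proper subset $C$ of $G_{t+1}$ has $\tau(C)\le J_{t+1}(|C|-1)$. For a partition with at least two blocks,
$$D(\mathcal P)=\tau(G_{t+1})-\sum_{C\in\mathcal P}\tau(C)\ge(|\mathcal P|-1)J_{t+1}.$$
So $I(G_{t+1})=J_{t+1}$.

Since $b(G_{t+1})=5W>J_t$, every set $T\supseteq G_{t+1}$ has $h(T)=J_t+H(T\mid L_t)$. The second term of (2) is therefore $J_{t+1}+H(C\mid L_{t+1})$. This is less than $J_t+H(C\mid L_t)$, so (2) gives state $t+1$.

(c) A set of copies has $h=I=J_t$. The stage has rate zero and does not change $h$. ∎

## Appendix F: Proof of Theorem V.1

Attach a *tail* $z_0,\dots,z_{K+2}$ to the ladder. For $0\le j\le K$, users $z_j$ and $z_{j+1}$ share
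$$w_j=3W+7(K-j)$$
packets. User $z_{K+2}$ shares $3W-1$ packets with $z_{K+1}$, and another $3W-1$ with one member of $G_K$. There are $6K+5$ users and $O(K^3)$ packets. Order the users as
$$G_K,\ G_{K-1},\ \dots,\ G_0,\ z_0,\ \dots,\ z_{K+2}.$$

The ladder contains $3W$ edge-disjoint spanning trees. To see this, contract $L_{t-1}$ to one vertex. That vertex and $G_t$ contain $W$ copies of the complete graph on six vertices, and each copy splits into three spanning paths. The trees can thus be extended layer by layer.

The whole graph therefore has $3W-1$ edge-disjoint spanning trees, and it has a cut of that size. So $\lambda=3W-1$, the value $R(V)$ is an integer, and one-off CO needs no splitting.

We prove by induction that the recursion runs through phases $t=0,\dots,K-1$, and then step (i) of phase $K$. Phase $t$ consists of stages on:

- (i) the layer $G_t$;
- (ii) the two copies, if $t\ge1$;
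- (iii) the first two nodes of the tail.

*The two parts evolve separately.* Before the stage on $G_K$, no super user in either part shares a packet with the other part. By Lemma II.2(a), $h$ is additive over the two parts on sets that avoid $z_{K+2}$, and Lemma E.1 applies to the ladder.

The tail super user formed in phase $t$ has $\varphi=w_t$, and it shares only $w_{t+1}<w_t$ packets with other users. So $h=\varphi$ on the tail. The next tail stage then has $I=w_{t+1}$, which maintains this description.

*The threshold.* Since $h(Q)=\varphi(Q)$, the value $\tau(Q)$ equals $\tau$ of the ladder nodes plus the number of tail packets shared by distinct nodes. The latter include those shared with $G_K$.

Put $d=K-t$. Before step (iii), $|Q|-1=6d+3$ and
$$\tau(Q)=\sum_{s=t+1}^K(5\theta_s+2)+\sum_{j=t}^Kw_j+6W-2=\theta_t(6d+3)-2.$$
Relative to these expressions:

- before step (ii), there is one more node, and $\tau(Q)$ is larger by $J_t$;
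- before step (i) with $1\le t\le K$, there are five more nodes, and $\tau(Q)$ is larger by $5\theta_t+2$, so $\mu=\theta_t$;
- before step (i) with $t=0$, there is one more node, and $\tau(Q)$ is larger by $\theta_0$.

In every call under consideration, $\theta_t-\frac29\le\mu\le\theta_t$ and $\mu\ge3W$. Hence
$$\mu\le J_t,\qquad J_s<\mu\ \text{ and }\ 5\theta_s+2<5\mu\quad\text{for }s>t.\tag{7}$$
Also, any ladder set with at least two nodes and $\sigma\ge0$ has the form in Lemma E.1(a).

*Step (i).* Before the scan passes $G_t$, the only candidates are the sets $G_t\cup\dots\cup G_s$. All of them end at the last member of $G_t$. By (6) and (7), $\sigma(G_t)\ge0$, and each further layer strictly lowers $\sigma$. The output is $G_t$.

*Step (ii).* Both copies follow $G_{t+1}$ in the order. By (7), every set $G_{t+1}\cup\dots\cup G_s$ has $\sigma<0$. For a nonempty set $S$ of copies,
$$\sigma(S\cup G_{t+1}\cup\dots\cup G_s)=(|S|-1)(J_t-\mu)+\sum_{j=t+1}^s(5\theta_j+2-5\mu).$$
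Each term of the sum is negative. So the scan stops at the second copy and returns the two copies.

*Step (iii).* Only one copy remains, so every ladder set with at least two nodes has $\sigma<0$. Adding ladder nodes to a nonempty subset of the first two tail nodes lowers $\sigma$ by at least $\mu$. Those two nodes together have $\sigma=w_t-\mu>0$, so they are the output.

The recursion thus performs a stage on $G_K$ with $I(G_K)=J_K$. By (3) and (5), $4^K$ divides $N$. ∎

## Appendix G: Proof of Theorem V.2

(a) On the ladder alone, the spanning trees of Appendix F give $\lambda\ge3W$. The partition into $L_{K-1}$ and the five users of $G_K$ gives $\lambda\le3W+\frac25$.

Consider state $t\le K-2$. Since $J_{t+1}\ge3W+1$, the layer $G_{t+1}$ is complimentary. Every complimentary set $X$ has $\tau(X)\ge3W(|X|-1)$. By Lemma E.1(a), it either consists of copies or contains $G_{t+1}$.

An inclusion-minimal complimentary set is therefore $G_{t+1}$ or a set of copies. By Lemma E.1(b) and (c), the schedule has stages on all of $G_0,\dots,G_{K-1}$. So $4^{K-1}=4^{(n-7)/5}$ divides $N$.

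(b) A stage on a pair introduces no new denominator. For any other stage, there is a $q_t\le|X_t|-1$ such that $N_t$ divides $\operatorname{lcm}(N_{t-1},q_t)$ if $X_t$ is closed, and divides $q_tN_{t-1}$ otherwise. By induction, $N$ divides
$$\operatorname{lcm}(q_t:X_t\text{ closed})\cdot\prod_{X_t\text{ not closed}}q_t,$$
where only stages with at least three nodes are counted.

If $X_t$ is not closed, it knows a super user $u\notin X_t$. By (2), the new node $x$ still knows $u$. So $I'(\{x,u\})=h'(u)$, which is at least $\lambda$ by Lemma II.2(c). A complimentary pair exists, and the next stage is on a pair. These two stages together remove at least $q_t+1$ nodes.

Let $a$ be the sum of the $q_t$ over the closed stages. Since $q\le4^{(q+1)/5}$ for every positive integer $q$,
$$N\le g(a)\,4^{(n-1-a)/5}.$$
The only prime powers with $q>4^{q/5}$ are $2,3,4,5$ and $7$, and the ratio $q/4^{q/5}$ is larger at 4 than at 2. Factoring $g(a)$ into powers of distinct primes therefore gives
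$$g(a)\le3\cdot4\cdot5\cdot7\cdot4^{(a-19)/5}.$$
Hence $N\le\frac{420}{256}\,4^{n/5}<2\cdot4^{n/5}$. ∎
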